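\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title{Carleman-based Reinforcement Learning Beyond the Local Regime:\\ Exponential Convergence on Compact Subsets of the Maximal Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) for analytic input-affine plants with unknown drift, a stabilizable linearization and a positive definite quadratic cost. Kar, Bai and Chakrabortty gave conditions under which a controller learned in a truncated Carleman space is locally stabilizing. We obtain a nonlocal guarantee with a rate. Let $\cD$ be the union of the bounded strict sublevel sets of the optimal cost, and let $\cR$ be the interior of the set of states in $\cD$ whose optimal trajectory is unique. Then $\cR$ is connected and has full measure in $\cD$. We give an on-policy least-squares policy iteration for a prescribed operating region in $\cR$, which can be chosen to contain any compact subset of $\cR$. It needs a stabilizing linear gain and the ability to restart the plant from chosen states. For large Carleman order $N$ it uses polynomially many samples, every policy is exponentially stabilizing on the set from which it is run, and the relative excess cost of the final controller is $O(e^{-cN})$ on the whole region. Polynomially small errors in the records add a term quadratic in their size. We also show that $\cR$ is maximal: near any other state of $\cD$, no sequence of locally Lipschitz feedbacks approaches the optimal cost uniformly. An example shows that the exponential rate cannot be made superexponential.
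\end{abstract}

\section{Introduction}

Policy iteration is a standard way to learn a linear quadratic regulator without a plant model. Kleinman's iteration \cite{kleinman} can be run on measured states and inputs \cite{vrabielin,jiang}, all of its gains are stabilizing, and they converge to the optimal gain.

For nonlinear plants the cost-to-go must be approximated, and the guarantees are weaker. The Galerkin and least-squares schemes of \cite{beard,abu,vrabie} assume a smooth optimal cost and an initial policy that already stabilizes the whole region of interest. They converge as the basis grows, but no rate is given. Recent work treats the exact iteration for a known model \cite{ehring}, learning through an identified Koopman generator \cite{zeng}, and finite-sample bounds for discounted, uniformly elliptic diffusions \cite{yao}. When the model is known and the optimal cost is not smooth, \cite{jones,kunisch} bound the loss of smooth feedbacks in integral norms.

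Kar, Bai and Chakrabortty \cite{kar}, building on the lifted Hamilton--Jacobi--Bellman equation of \cite{amini}, proposed to run policy iteration on the vector of monomials of the state. Their main result on the implementable, truncated design \cite[Sections 5.3--5.4]{kar} is that the learned controller is locally asymptotically stabilizing. It requires a large truncation order, a small initial state, a large state weight and a Hurwitz open-loop Jacobian, and it does not bound the loss caused by truncation. Elias, Sun and Motee \cite{elias} recently proved that finite sections of the lifted equation converge exponentially for known scalar plants. Like the power series method \cite{albrekht,lukes}, this holds inside the radius of convergence of a Maclaurin series. These results leave open how large a region a learned Carleman controller can serve.

We determine that region, within the set $\cD$ covered by the bounded strict sublevel sets of the optimal cost $V$. Under a growth condition that allows cubic drifts, $\cD$ consists of all states that can be steered to the origin at finite cost. For analytic plants with a stabilizable linearization and positive definite weights, our contributions are the following.
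\begin{enumerate}
\item We give a least-squares Carleman policy iteration for operating regions inside an open, connected set $\cR$ of full measure in $\cD$. Every compact subset of $\cR$ lies in such a region. For large order $N$, each policy is exponentially stabilizing on the set from which it is run. With record errors at most $\eta\le N^{-7q}$, the final cost $J$ satisfies
\[
0\le J-V\le C\,(e^{-cN}+N^{q}\eta)^2\,V
\]
on the region, where $q=3n+13$ and $n$ is the state dimension (Theorem~\ref{thm:main}). The initial state need not be small, the state weight need not be large, and the plant may be unstable.
\item We prove that the regression has full rank, so no excitation hypothesis is needed, and that $O(N^{3n+6}\log N)$ samples suffice.
\item We prove that a state of $\cD$ belongs to $\cR$ if and only if optimal trajectories are unique near it, and if and only if locally Lipschitz feedbacks can approach $V$ uniformly near it (Theorem~\ref{thm:max}).
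\end{enumerate}

We keep the critic and the integral least-squares equation of \cite{kar} and make two changes. First, the data are rollouts from a slowly growing set of initial states, so the plant must be restartable. Second, we do not delete the high-order monomials of the control, which can destroy stability far from the origin (Section~\ref{sec:ex}). We truncate only the known input matrix. The designer supplies the operating region, and the algorithm does not test whether it lies in $\cR$. We do not treat the structured and sparse designs of \cite{kar}.

Growing a solution outward from the equilibrium is an established idea, used in patchy methods \cite{navasca}, safe learning \cite{berkenkamp} and reverse curricula \cite{florensa}. Controlling a least-squares polynomial by its values on a fine mesh follows \cite{calvi}. We combine these ideas with the observation that the regression loses only powers of $N$ on the set swept out by optimal trajectories, while the approximation error there is exponentially small.

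Section 2 sets up the problem, and Section 3 studies the set $\cR$. Section 4 analyzes one policy update. Section 5 contains the algorithm and the main theorem, and Section 6 the converse. Two examples and concluding remarks follow in Sections 7 and 8.

\section{Problem Formulation}

The plant and the running cost are
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad \ell(x,u)=x^TQ_1x+u^TRu,
\end{equation}
with $x\in\RR^n$ and $u\in\RR^k$. The drift $f$ is unknown and $g$ is known. Throughout the paper we assume that
\begin{itemize}
\item $f$ and $g$ are real analytic on $\RR^n$, and $f(0)=0$;
\item the pair $(A,B)=(Df(0),g(0))$ is stabilizable;
\item $Q_1$ and $R$ are symmetric and positive definite.
\end{itemize}
We write $|u|_R^2=u^TRu$, $\BB_\rho$ for the closed ball of radius $\rho$ about the origin, and $\|\cdot\|_X$ for the supremum norm on a set $X$. The stabilizing solution of the algebraic Riccati equation for $(A,B,Q_1,R)$ is $P^*$.

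An input in $L^2(0,\infty)$ is \emph{admissible} from $x_0$ if its trajectory exists for all time and tends to zero. The optimal cost $V(x_0)$ is the infimum of $\int_0^\infty\ell\,dt$ over admissible inputs. The cost of a feedback $\kappa$ is $J(x_0;\kappa)$, taken to be $+\infty$ if the resulting input is not admissible. Define
\[
b^*=\sup\{b:\{V<b\}\text{ is bounded}\},\qquad \cD=\{V<b^*\},\qquad
\cR=\{x\in\cD: V\text{ is analytic near }x\}.
\]
We call $\cR$ the \emph{regular set}. Theorem~\ref{thm:max} shows that this definition agrees with the one in the abstract.

The set $\cD$ is always a neighborhood of the origin (Lemma~\ref{lem:basic}). If $|f(x)|\le C(1+|x|^3)$ and $\|g(x)\|\le C(1+|x|^2)$, then $|\frac{d}{dt}\log|x||\le C'\ell(x,u)$ whenever $|x|\ge1$. In that case $V(x)\ge c\log|x|$, so $b^*=\infty$ and $\cD=\{V<\infty\}$.

An \emph{operating region} is a set
\[
\cS=\cK+\BB_r\subset\cR,
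\]
where $r>0$, $\cK$ is compact and contains the origin, and every point of $\cK$ is joined to the origin by a path in $\cK$ of length at most $L<\infty$. A ball $\BB_r\subset\cR$ is the case $\cK=\{0\}$.

Let $\psi_N(x)$ be the Carleman vector, which lists the monomials of degrees $1,\dots,N$. We are given an operating region and a gain $K_0$ such that $A-BK_0$ is Hurwitz. The goal is to learn a feedback, linear in a Carleman vector, that is stabilizing and nearly optimal from every state of $\cS$.

\section{Optimal Control on the Regular Set}

The arguments in this section are classical in the calculus of variations and in the theory of cut loci \cite{cannarsa,agrachev}. We give proofs because our horizon is infinite and the plant may be underactuated.

\subsection{Optimal trajectories}

Let $H(x,p)=x^TQ_1x+p^Tf(x)-\frac14p^Tg(x)R^{-1}g(x)^Tp$, and consider
\begin{equation}\label{eq:ham}
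\dot x=H_p(x,p),\qquad \dot p=-H_x(x,p),\qquad u=-\tfrac12R^{-1}g(x)^Tp.
\end{equation}
Its solutions are analytic in time. Put $u^*=-\frac12R^{-1}g^T\nabla V$. Completing the square shows that the equation $H(x,\nabla V)=0$ is equivalent to
\begin{equation}\label{eq:square}
\nabla V(x)^T\big(f(x)+g(x)u\big)+\ell(x,u)=|u-u^*(x)|_R^2\qquad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The origin belongs to $\cR$, and $V(x)=x^TP^*x+O(|x|^3)$. For each $b<b^*$, $V(x)$ lies between two positive multiples of $|x|^2$ on $\{V\le b\}$.
\item[(b)] The set $\cD$ is open, and $V$ is locally Lipschitz on it.
\item[(c)] Let $z_j\to z\in\cD$, and take admissible trajectories from $z_j$ whose costs tend to $V(z)$. Then a subsequence converges, locally uniformly in time, to an optimal trajectory from $z$. In particular, optimal trajectories exist.
\item[(d)] Every optimal trajectory from a point of $\cD$ solves \eqref{eq:ham}, with $p(t)=\nabla V(x(t))$ at each $t\ge0$ for which $V$ is differentiable at $x(t)$.
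\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under our assumptions, the equation $H(x,\nabla V_0)=0$ has an analytic solution $V_0=x^TP^*x+O(|x|^3)$ near the origin \cite{albrekht,lukes}. Choose a small ball $\BB_\varrho$ on which $V_0\ge c|x|^2$, and let $v_0>0$ be the minimum of $V_0$ on its boundary. Apply \eqref{eq:square} to $V_0$. An admissible trajectory that stays in the ball costs at least $V_0(x(0))$. One that meets the boundary costs at least $v_0$ after its last visit there. On $\cN=\{x\in\BB_\varrho:V_0(x)<v_0\}$, the feedback defined by $V_0$ attains the cost $V_0$. Hence $\{V<v_0\}=\cN$ and $V=V_0$ on $\cN$. All claims in (a) follow.

(b) Let $V(z)<b<b^*$, and choose $r_0>0$ with $\BB_{2r_0}\subset\cN$. A trajectory from $z$ of cost less than $b$ stays in the bounded set $\{V<b\}$. It reaches $\BB_{r_0}$ by time $b/(\lambda_{\min}(Q_1)r_0^2)$, and the $L^2$ norm of its input is bounded in terms of $b$. Apply the same input from a nearby state $z'$ until that hitting time, and continue optimally in $\cN$. Gronwall's inequality and minimization over the input give
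\[
V(z')\le V(z)+C_b|z'-z|\qquad\text{for }|z'-z|\le\delta_b,
\]
with $C_b$ and $\delta_b>0$ independent of $z$. This proves (b).

(c) For large $j$ the trajectories lie in one bounded set and the inputs are bounded in $L^2$. Along a subsequence, the inputs converge weakly and the trajectories converge locally uniformly. The limit solves \eqref{eq:plant} because the plant is affine in $u$. Its cost is at most $V(z)$ by lower semicontinuity. The limit trajectory is uniformly continuous and square integrable, so it tends to zero.

(d) Choose $T$ with $x(T)\in\cN$. The input minimizes $\int_0^T\ell\,dt+V(x(T))$, and this functional is smooth near it. Let $\phi_t(y)$ be the cost of applying this input on $[t,T]$ from the state $y$, including the terminal term. Then $p(t)=\nabla\phi_t(x(t))$ is the adjoint state, and the first-order optimality condition is \eqref{eq:ham}. Since $\phi_t\ge V$ with equality at $x(t)$, we have $p(t)=\nabla V(x(t))$ at points of differentiability. In particular, $p$ does not depend on the choice of $T$.
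\end{proof}

\subsection{Invariance and size of the regular set}

For $y\in\cR$, let $E_T(y)$ be the state at time $-T$ of the solution of \eqref{eq:ham} that passes through $(y,\nabla V(y))$ at time zero. The map $E_T$ is analytic on the open set where it is defined. By Lemma~\ref{lem:basic}(d),
\begin{equation}\label{eq:back}
x(0)=E_T(x(T))\quad\text{for every optimal trajectory from $\cD$ with }x(T)\in\cR.
\end{equation}

\begin{lemma}\label{lem:reg}
Every optimal trajectory from a point of $\cD$ lies in $\cR$ at all positive times. The set $\cR$ is open and connected, and $\cD\setminus\cR$ has measure zero. On $\cR$, the identity \eqref{eq:square} holds, and the optimal trajectories are the solutions of $\dot x=F^*(x):=f(x)+g(x)u^*(x)$.
\end{lemma}

\begin{proof}
We start with a criterion. Suppose that the optimal trajectory $x(\cdot)$ from $z\in\cD$ is unique, that $x(T)\in\cN$, and that $DE_T(x(T))$ is invertible. By Lemma~\ref{lem:basic}(b,c), every optimal trajectory from a state $z'$ near $z$ is near $x(T)$ at time $T$. By \eqref{eq:back}, it is then at the point $E_T^{-1}(z')$ given by the local inverse. Thus this trajectory and its cost depend analytically on $z'$, and $z\in\cR$.

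Now let $x(\cdot)$ be optimal and $s>0$. We check the criterion at $z=x(s)$. Appending any optimal trajectory from $z$ to $x|_{[0,s]}$ gives an optimal trajectory. It is analytic in time and agrees with $x$ on $[0,s]$, so it equals $x$. This proves uniqueness.

To prove invertibility, take $T>s$ with $x(T)\in\cN$, and put $\cH(x,u,p)=\ell+p^T(f+gu)$. All coefficients below are evaluated along the optimal solution. For a bounded input variation $v$, let $\dot\xi=\cH_{px}\xi+gv$ with $\xi(0)=0$. The second variation
\[
\Omega(v)=\xi(T)^T\nabla^2V\,\xi(T)+\int_0^T\big(\xi^T\cH_{xx}\xi+2\xi^T\cH_{xu}v+2v^TRv\big)\,dt
\]
is nonnegative. Its stationarity conditions are the linearization of \eqref{eq:ham}:
\begin{equation}\label{eq:jacobi}
\begin{aligned}
\dot\xi&=\cH_{px}\xi+gv, & -\dot\pi&=\cH_{xx}\xi+\cH_{xu}v+\cH_{xp}\pi,\\
0&=\cH_{ux}\xi+2Rv+g^T\pi,\qquad & \pi(T)&=\nabla^2V\,\xi(T).
\end{aligned}
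\end{equation}
After $v$ is eliminated, this is a linear differential equation with analytic coefficients.

Suppose $DE_{T-s}(x(T))\zeta=0$. The solution of \eqref{eq:jacobi} with $\xi(T)=\zeta$ then has $\xi(s)=0$. Along it, the integrand of $\Omega$ equals $-\frac{d}{dt}(\pi^T\xi)$. Therefore the variation $\tilde v$ that is zero on $[0,s]$ and equals $v$ on $(s,T]$ has $\Omega(\tilde v)=0$. It minimizes $\Omega$, so it satisfies \eqref{eq:jacobi} on all of $[0,T]$ with some multiplier. Its state variation is thus analytic. Since it vanishes on $[0,s]$ and equals $\zeta$ at $T$, we get $\zeta=0$. The criterion gives $x(s)\in\cR$.

The set $\cR$ is open by definition. It is connected because optimal trajectories join its points, within $\cR$, to a small ball about the origin. By Rademacher's theorem, $V$ is differentiable at almost every $z\in\cD$. At such a point the optimal trajectory is unique, by Lemma~\ref{lem:basic}(d). By Sard's theorem, almost every $z$ is a regular value of all the maps $E_1,E_2,\dots$. The criterion therefore applies almost everywhere in $\cD$.

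Finally, $p=\nabla V(x)$ along an optimal trajectory from $\cR$, so it solves $\dot x=F^*(x)$. The function $H$ is constant along \eqref{eq:ham} and tends to zero. Hence $H(x,\nabla V)=0$ on $\cR$.
\end{proof}

Every compact subset of $\cR$ is contained in an operating region. Indeed, cover it by finitely many closed balls in $\cR$, join their centers to the origin by polygonal paths in $\cR$, let $\cK$ be the union, and take $r$ small. In particular, operating regions exhaust $\cD$ up to a null set.

\section{RL Control in the Truncated Carleman Space}

Fix an operating region $\cS$. In this section and the next, $C,c,\lambda$ denote positive constants that may change from line to line. They, and the threshold implied by ``$N$ large'', depend only on the plant, the weights, $\cK,r,L,K_0$ and the approximation of $g$ chosen below. They do not depend on $N$, on the record errors or on the iteration.

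Let $\Phi_t$ be the flow of $F^*$ on $\cR$, and define the \emph{tube} of a set $S\subset\cR$ by
\[
\Gamma(S)=\bigcup_{t\ge0}\Phi_t(S).
\]
For $x$ in any fixed compact subset of $\cR$,
\begin{equation}\label{eq:flow}
|\Phi_t(x)|\le Ce^{-\lambda t}|x|,\qquad \|D\Phi_t(x)\|\le C\qquad(t\ge0).
\end{equation}
The first bound follows from $\dot V=-\ell$ and Lemma~\ref{lem:basic}(a). It implies that these trajectories stay in a compact subset of $\cR$. The second then follows from Gronwall's inequality, because $DF^*(\Phi_t(x))$ converges exponentially to the Hurwitz matrix $A-BR^{-1}B^TP^*$. Since $\cS$ contains a ball about the origin, $\Gamma(\cS)$ is compact.

\subsection{Policy iteration from rollouts}

As in \cite{kar}, a critic is a quadratic form $W=\psi_N^TP\psi_N$. These functions form the space $\cP_N$ spanned by the monomials of degrees $2,\dots,2N$. We regard $W$, rather than the redundant matrix $P$, as the unknown.

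Fix a cube $\mathcal X$ whose interior contains $\Gamma(\cS)$. Let $g_N$ be polynomial matrices of degree at most $N$ with $\|g-g_N\|_{\mathcal X}\le Ce^{-cN}$, for example truncated Chebyshev expansions of $g$. The policy associated with $W$ is
\begin{equation}\label{eq:policy}
u_W(x)=-\tfrac12R^{-1}g_N(x)^T\nabla W(x)=-K_W\,\psi_{3N}(x),
\end{equation}
where $K_W$ is a constant gain. The proofs also allow $g_N=g$, which requires no cube. That choice keeps the second form in \eqref{eq:policy} when $g$ is a polynomial and $N\ge\deg g$.

A \emph{stage} is a pair $(S,\rho)$ of one of two kinds:
\[
S=\BB_\rho,\ \ 0<\rho\le r;\qquad\text{or}\qquad S=\cK'+\BB_r,\ \ \rho=r,
\]
where $\cK'\subset\cK$ is compact and contains the origin. In both cases $\BB_\rho\subset S\subset\cS$ and $\Gamma(S)\subset\BB_{C\rho}$. By \eqref{eq:flow}, there is a time $T_0$, common to all stages, after which $\Phi_t(S)\subset\BB_\rho$. Hence
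\begin{equation}\label{eq:T0}
\Gamma(S)=\bigcup_{0\le t\le T_0}\Phi_t(S).
\end{equation}

To \emph{evaluate} a policy $u$ on a stage, choose a maximal $\rho N^{-3}$-separated subset of $S$. From each of its points, run the closed loop for $N$ time units, and sample it at the times $t_l=lN^{-3}$. For the $j$th rollout, record numbers $\hat x_{jl}$ and $\hat d_{jl}$ with
\[
|\hat x_{jl}-x_j(t_l)|\le\eta,\qquad
\Big|\hat d_{jl}-\int_{t_l}^{t_{l+1}}\ell\big(x_j,u(x_j)\big)\,dt\Big|\le\eta.
\]
These errors are otherwise arbitrary. They affect the records only, and the feedback acts on the true state. The new critic is
\begin{equation}\label{eq:ls}
W^+\in\arg\min_{W\in\cP_N}\sum_{j,l}\big(W(\hat x_{jl})-W(\hat x_{j,l+1})-\hat d_{jl}\big)^2 .
\end{equation}
There are at most $CN^{3n}$ rollouts, so the number $M$ of terms satisfies
\[
M\le CN^m,\qquad m:=3n+4.
\]

\subsection{Polynomials on the tube}

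Choose a finite union of closed balls $\cU\subset\cR\cap\mathcal X$ whose interior contains $\Gamma(\cS)$. We use three classical facts.
\begin{itemize}
\item \emph{Markov--Kellogg inequality} \cite{kellogg}. If $Z$ is a polynomial of degree at most $d$ and $O$ is a ball of radius $\varrho$, then $\|\nabla Z\|_O\le d^2\varrho^{-1}\|Z\|_O$.
\item \emph{Chebyshev's growth inequality.} On the concentric ball of radius $(1+s)\varrho$, we have $|Z|\le e^{d\sqrt{2s}}\|Z\|_O$. This is the univariate inequality applied along diameters.
\item \emph{Bernstein--Walsh--Siciak theorem} \cite{levenberg}. A function that is analytic near a finite union of closed balls in $\RR^n$ can be approximated uniformly on that union, by polynomials of degree at most $d$, with error $Ce^{-cd}$.
\end{itemize}
Apply the third fact to $V$ on $\cU$. The first fact, applied to differences of successive approximants, shows that their first and second derivatives also converge exponentially. After subtracting the constant and linear terms, we obtain $\bar W\in\cP_N$ and $c_0>0$ such that, with $\omega=e^{-c_0N}$,
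\begin{equation}\label{eq:approx}
|\bar W-V|\le C\omega|x|^2,\qquad |\nabla\bar W-\nabla V|\le C\omega|x|,\qquad \|g-g_N\|\le C\omega\qquad\text{on }\cU.
\end{equation}
The polynomial $\bar W$ is used only in the analysis.

For a stage $(S,\rho)$, write $\Gamma=\Gamma(S)$ and $\Gamma^a=\Gamma+\BB_{a\rho/N^2}$. For fixed $a$ and large $N$, we have $\Gamma^a\subset\cU$.

\begin{lemma}\label{lem:markov}
For each $a>0$ there is a constant $C_a$ such that, for every stage and every $Z\in\cP_N$,
\[
\|\nabla^jZ\|_{\Gamma^a}\le C_a\,(N^2/\rho)^j\,\|Z\|_\Gamma,\qquad j=0,1,2.
\]
\end{lemma}

\begin{proof}
It suffices to show that each $y\in\Gamma$ belongs to a closed ball of radius at least $c\rho$ contained in $\Gamma$. Indeed, increasing the radius of that ball by $a\rho/N^2$ increases the supremum of $|Z|$ by a bounded factor, by Chebyshev's inequality. The Markov--Kellogg inequality on the larger ball then bounds the derivatives.

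Write $y=\Phi_t(x)$ with $x\in S$ and $t\le T_0$. The point $x$ belongs to a ball of radius $\rho$ in $S$, so it lies on the boundary of a ball of radius $\rho/2$ in $S$. That ball has the form
\[
\{x':|x'-x|^2\le\rho\,\nu^T(x'-x)\},\qquad |\nu|=1.
\]
By compactness, $\Psi=\Phi_t^{-1}$ is defined on a ball of fixed radius about $y$, with uniformly bounded first and second derivatives. Put $\alpha=D\Psi(y)^T\nu$, so that $c\le|\alpha|\le C$. For $y+w$ in that ball, Taylor's formula gives
\[
|\Psi(y+w)-x|^2-\rho\,\nu^T\big(\Psi(y+w)-x\big)\le C_1|w|^2-\rho\,\alpha^Tw .
\]
The right side is nonpositive on a closed ball of radius $\rho|\alpha|/(2C_1)$ that contains $w=0$. Enlarge $C_1$ so that this ball lies where the estimate is valid. For each $w$ in it, $\Psi(y+w)\in S$, and hence $y+w\in\Gamma$.
\end{proof}

\subsection{Stability analysis for the truncated controller}

We measure the error of a critic on a stage by
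\[
e(W;S)=\rho^{-2}\,\|W-\bar W\|_{\Gamma(S)},\qquad\text{and set}\qquad q:=m+9=3n+13.
\]

\begin{lemma}\label{lem:stab}
Let $N$ be large, let $(S,\rho)$ be a stage, and let $W\in\cP_N$ satisfy $e:=e(W;S)\le N^{-q}$. Put $\theta=N^4e+\omega$. For every $x_0\in\Gamma$, the trajectory of the plant under $u_W$ exists for all time and satisfies
\begin{gather}
|x(t)|\le Ce^{-\lambda t}|x_0|,\qquad |x(t)-\Phi_t(x_0)|\le\rho N^{-3},\label{eq:track}\\
J(x_0;u_W)-V(x_0)=\int_0^\infty|u_W-u^*|_R^2\,dt\le C\theta^2|x_0|^2.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Let $Z=W-\bar W$ and $x\in\Gamma^1$. If $|x|\ge\rho$, Lemma~\ref{lem:markov} gives $|\nabla Z(x)|\le CN^2e\rho\le CN^2e|x|$. If $|x|\le\rho$, it gives $|\nabla Z(x)|\le CN^4e|x|$, because $\nabla Z(0)=0$ and $\BB_\rho\subset\Gamma$. Together with \eqref{eq:approx} and $|\nabla V|\le C|x|$, this yields
\begin{equation}\label{eq:uerr}
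|u_W(x)-u^*(x)|\le C\theta|x|\qquad\text{on }\Gamma^1.
\end{equation}
Note that $\theta\le N^{-4}$ for large $N$.

While the trajectory remains in $\Gamma^1$, \eqref{eq:square} and Lemma~\ref{lem:basic}(a) give
\[
\dot V\le-\big(\lambda_{\min}(Q_1)-C\theta^2\big)|x|^2\le-cV.
\]
This proves the first bound in \eqref{eq:track} up to the exit time. Differentiating $s\mapsto\Phi_{t-s}(x(s))$ gives
\[
x(t)-\Phi_t(x_0)=\int_0^tD\Phi_{t-s}(x(s))\,g(x(s))\,\big(u_W-u^*\big)(x(s))\,ds .
\]
By \eqref{eq:flow} on $\cU$ and \eqref{eq:uerr}, the norm of this vector is at most $C\theta|x_0|\le\rho N^{-3}$. Since $\Phi_t(x_0)\in\Gamma$, the trajectory cannot leave $\Gamma^1$. Thus \eqref{eq:track} holds for all time. Integrating \eqref{eq:square} gives \eqref{eq:gap}.
\end{proof}

\subsection{Convergence of the least-squares update}

The next lemma shows that one update squares the error, up to a power of $N$. The bound holds on a slightly larger stage than the one that produced the data.

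\begin{lemma}\label{lem:step}
Under the hypotheses of Lemma~\ref{lem:stab}, evaluate $u_W$ on $(S,\rho)$ with $\eta\le\rho N^{-3}$. Then \eqref{eq:ls} has a unique solution $W^+$. If $(S^+,\rho^+)$ is a stage with $\rho^+\ge\rho$ and $S^+\subset S+\BB_{\rho/N^2}$, then
\begin{equation}\label{eq:step}
e(W^+;S^+)\le CN^m\big(N^8e^2+\omega+\eta\rho^{-2}\big).
\end{equation}
\end{lemma}

\begin{proof}
We first locate the data. By \eqref{eq:track}, each $\hat x_{jl}$ is within $2\rho N^{-3}$ of the point $\Phi_{t_l}(x_j(0))\in\Gamma$. The initial states form a $\rho N^{-3}$-net of $S$, and $|F^*|\le C\rho$ on $\Gamma$. By \eqref{eq:flow} and \eqref{eq:T0}, every point of $\Gamma$ is therefore within $C\rho N^{-3}$ of a recorded state. The last recorded state of each rollout is within $C\rho N^{-3}$ of the origin.

For $Z\in\cP_N$, let $\Lambda Z\in\RR^M$ have entries $Z(\hat x_{jl})-Z(\hat x_{j,l+1})$. Given $y\in\Gamma$, pass from $y$ to a nearby recorded state, telescope along its rollout, and pass from the last recorded state to the origin, where $Z$ vanishes. The two connecting segments lie in $\Gamma^1$. By Lemma~\ref{lem:markov},
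\[
|Z(y)|\le\|\Lambda Z\|_1+C\rho N^{-3}\|\nabla Z\|_{\Gamma^1}\le\sqrt M\,\|\Lambda Z\|_2+CN^{-1}\|Z\|_\Gamma .
\]
For large $N$ we conclude that
\begin{equation}\label{eq:rank}
\|Z\|_\Gamma\le2\sqrt M\,\|\Lambda Z\|_2 .
\end{equation}
Since $\Gamma$ has interior points, $\Lambda$ is injective. Hence \eqref{eq:ls} has a unique solution.

We next bound the residual of $\bar W$. By \eqref{eq:square},
\[
V(x_j(t_l))-V(x_j(t_{l+1}))-\int_{t_l}^{t_{l+1}}\ell\,dt=-\int_{t_l}^{t_{l+1}}|u_W-u^*|_R^2\,dt .
\]
By \eqref{eq:gap}, \eqref{eq:approx} and the bound on the record errors, every entry of $\hat d-\Lambda\bar W$ is at most
\[
\beta=C\rho^2(\theta^2+\omega)+C\eta
\]
in absolute value. The vector $\Lambda(W^+-\bar W)$ is the orthogonal projection of $\hat d-\Lambda\bar W$ onto the range of $\Lambda$. Its Euclidean norm is thus at most $\sqrt M\beta$, and \eqref{eq:rank} gives $\|W^+-\bar W\|_\Gamma\le2M\beta$.

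Finally, \eqref{eq:flow} on $\cU$ implies $\Gamma(S^+)\subset\Gamma^a$ for a fixed $a$. Lemma~\ref{lem:markov} then gives $\|W^+-\bar W\|_{\Gamma(S^+)}\le CM\beta$. Dividing by $(\rho^+)^2\ge\rho^2$ proves \eqref{eq:step}.
\end{proof}

\section{Online Implementation}

\subsection{On-policy algorithm}

Let $\cK(s)$ be the compact set of points joined to the origin by a path in $\cK$ of length at most $s$. Put $\rho_0=rN^{-2q}$. The schedule $(S_i,\rho_i)$, $i=0,\dots,I$, has three consecutive parts:
\begin{enumerate}
\item the balls $S_i=\BB_{\rho_i}$, with $\rho_{i+1}=\min\{r,(1+N^{-2})\rho_i\}$, until the radius equals $r$;
\item the sets $\cK(jr/N^2)+\BB_r$ for $j=1,\dots,\lceil LN^2/r\rceil$;
\item $N$ further copies of $\cS$.
\end{enumerate}
Consecutive stages satisfy $\rho_{i+1}\ge\rho_i$ and $S_{i+1}\subset S_i+\BB_{\rho_i/N^2}$, and $I\le CN^2\log N$. The schedule does not depend on $f$.

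\begin{algorithm}[h]
\caption{Carleman policy iteration on a growing region}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$i=0,\dots,N-1$}
\STATE Evaluate $u=-K_ix$ on $(S_0,\rho_0)$, minimizing \eqref{eq:ls} over quadratic forms only.
\STATE Write the minimizer as $x^TP_ix$ with $P_i$ symmetric, and set $K_{i+1}=R^{-1}B^TP_i$.
\ENDFOR
\STATE Set $W_0=x^TP_{N-1}x$.
\FOR{$i=0,\dots,I-1$}
\STATE Evaluate $u_{W_i}$ on $(S_i,\rho_i)$, and let $W_{i+1}\in\cP_N$ solve \eqref{eq:ls}.
\ENDFOR
\STATE Return $\hat u_N=u_{W_I}$.
\end{algorithmic}
\end{algorithm}

\subsection{Initialization}

The first loop is a perturbed Kleinman iteration. The robustness of that iteration is known \cite{pang}. We need the following version.

\begin{lemma}\label{lem:init}
Let $N$ be large and $\eta\le N^{-7q}$. In the first loop of Algorithm~\ref{alg:main}, every regression has a unique solution, and every policy satisfies $|x(t)|\le Ce^{-\lambda t}|x_0|$ for $x_0\in S_0$. Moreover, $e(W_0;S_0)\le N^{-q}$.
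\end{lemma}

\begin{proof}
For a stabilizing gain $K$, let $P_K$ solve
\[
(A-BK)^TP_K+P_K(A-BK)=-(Q_1+K^TRK),
\]
and put $\mathcal T(K)=R^{-1}B^TP_K$. By Kleinman's theorem \cite{kleinman}, the gains $\mathcal T^i(K_0)$ are stabilizing and converge to $K^*=R^{-1}B^TP^*$. This orbit and its limit have a compact neighborhood $\mathcal G$ consisting of stabilizing gains.

For $K\in\mathcal G$, the nonlinear closed loop satisfies $\frac{d}{dt}(x^TP_Kx)+\ell=O(|x|^3)$, uniformly in $K$. Since $\rho_0\to0$, this gives uniform exponential decay from $S_0$. It also shows that every residual of $x^TP_Kx$ in \eqref{eq:ls} is at most $C(\rho_0^3+\eta)$.

Let $Z=x^T\Delta x$ with $\Delta$ symmetric, so that $\|Z\|_{S_0}=\rho_0^2\|\Delta\|$. Telescoping along entire rollouts, as in the proof of \eqref{eq:rank}, gives
\[
\rho_0^2\|\Delta\|\le\sqrt M\,\|\Lambda Z\|_2+CN^{-3}\rho_0^2\|\Delta\|.
\]
So the regression has a unique solution $x^TPx$. The projection argument of Lemma~\ref{lem:step} gives
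\begin{equation}\label{eq:init}
\|P-P_K\|\le CM\big(\rho_0+\eta\rho_0^{-2}\big)\le CN^{m-2q}=CN^{-q-9}.
\end{equation}

The map $\mathcal T$ is smooth. Its derivative vanishes at $K^*$, because $P_K\succeq P^*=P_{K^*}$. It is therefore a contraction with factor $1/2$ on a ball about $K^*$, and the exact orbit enters the interior of that ball after a fixed number of steps. Use the Lipschitz bound for $\mathcal T$ during these steps and the contraction afterwards. By induction and \eqref{eq:init}, all $K_i$ lie in $\mathcal G$ and $\|K_i-\mathcal T^i(K_0)\|\le CN^{-q-9}$. Hence $\|P_{N-1}-P^*\|\le C(N^{-q-9}+2^{-N})$. Lemma~\ref{lem:basic}(a) and \eqref{eq:approx} now give
\[
e(W_0;S_0)\le C\big(N^{-q-9}+2^{-N}+\rho_0+\omega\big)\le N^{-q}.\qedhere
\]
\end{proof}

\subsection{Closed-loop guarantee}

\begin{theorem}\label{thm:main}
Let the plant and the weights satisfy the assumptions of Section~2. Let $\cS\subset\cR$ be an operating region, let $A-BK_0$ be Hurwitz, and put $q=3n+13$. There are $N_0,C,c,\lambda>0$ such that, for all $N\ge N_0$ and all record errors of size at most $\eta\le N^{-7q}$, Algorithm~\ref{alg:main} has the following properties.
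\begin{enumerate}
\item[(a)] Every regression has a unique solution. The algorithm uses at most $CN^2\log N$ iterations and $CN^{3n+6}\log N$ samples.
\item[(b)] Under every policy that is applied, the plant satisfies $|x(t)|\le Ce^{-\lambda t}|x_0|$ for all $t\ge0$ and all $x_0$ in the stage on which that policy is evaluated. Under $\hat u_N$, this holds for all $x_0\in\cS$.
\item[(c)] For every $x_0\in\cS$,
\[
0\le J(x_0;\hat u_N)-V(x_0)\le C\big(e^{-cN}+N^q\eta\big)^2\,V(x_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:init} covers the first loop. Write $e_i=e(W_i;S_i)$, so that $e_0\le N^{-q}$. At every stage, $\eta\le\rho_iN^{-3}$ and $\eta\rho_i^{-2}\le CN^{-3q}$.

Suppose $e_i\le N^{-q}$. Then Lemma~\ref{lem:step} applies. Since $CN^{m+8}e_i\le C/N\le1/2$, it gives
\begin{equation}\label{eq:rec}
e_{i+1}\le\tfrac12e_i+CN^m\big(\omega+\eta\rho_i^{-2}\big).
\end{equation}
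For large $N$ the last term is at most $\frac12N^{-q}$. By induction, $e_i\le N^{-q}$ for all $i\le I$. Lemmas~\ref{lem:stab} and~\ref{lem:step} now give (b) and the uniqueness in (a). The counts in (a) follow from $I\le CN^2\log N$ and $M\le CN^m$.

During the last $N$ updates, $\rho_i=r$. Iterating \eqref{eq:rec} over these updates gives $e_I\le2^{-N}+CN^m(\omega+\eta)$. Hence
\[
N^4e_I+\omega\le C\big(e^{-cN}+N^q\eta\big).
\]
Part (c) follows from \eqref{eq:gap} and the bound $|x_0|^2\le CV(x_0)$ on $\cS$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $\varepsilon>0$ be small. With exact records, a controller of order $O(\log(1/\varepsilon))$ with $J\le(1+\varepsilon)V$ on $\cS$ is learned from $\log^{O(n)}(1/\varepsilon)$ samples. If the records carry independent, centered sub-Gaussian errors with a fixed parameter, then for $0<\delta<1/2$ the same guarantee holds with probability at least $1-\delta$ using $\varepsilon^{-1}\log^{O(n)}(1/\varepsilon)\log(1/\delta)$ samples.
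\end{corollary}

\begin{proof}
Take $N=\lceil C\log(1/\varepsilon)\rceil$. In the noisy case put $\eta=c\sqrt\varepsilon\,N^{-q}$, which is less than $N^{-7q}$ for small $\varepsilon$. Repeat each rollout $\lceil C\eta^{-2}\log(N/\delta)\rceil$ times and average its records. By a union bound over polynomially many records, all averaged errors are at most $\eta$ with probability at least $1-\delta$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Maximality of the Regular Set}

Examples in which nearly optimal feedbacks must be discontinuous are well known; see the discussion in \cite{ancona}. For our plants, the next theorem identifies the states of $\cD$ at which uniform approximation by locally Lipschitz feedbacks fails. The equivalence of (i) and (ii) parallels a classical description of the cut locus \cite{agrachev}.

\begin{theorem}\label{thm:max}
Under the assumptions of Section~2, the following are equivalent for $z\in\cD$.
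\begin{enumerate}
\item[(i)] $z\in\cR$.
\item[(ii)] The optimal trajectory is unique from every state near $z$.
\item[(iii)] There are locally Lipschitz feedbacks $\kappa_j:\RR^n\to\RR^k$ such that $J(\cdot\,;\kappa_j)\to V$ uniformly on a neighborhood of $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(d) shows that (i) implies (ii). Theorem~\ref{thm:main}, with $\eta=0$ and an operating region containing a ball about $z$, shows that (i) implies (iii).

For the converses, it suffices to find an optimal trajectory $x(\cdot)$ from $z$, a number $s\in(0,1)$, and an optimal trajectory $\tilde x(\cdot)$ from a point of $\cD$ such that
\begin{equation}\label{eq:extend}
\tilde x(1)=x(1-s).
\end{equation}
Indeed, this common point lies in $\cR$, so both adjoint states equal $\nabla V$ there. Uniqueness for \eqref{eq:ham} gives $z=\tilde x(s)$, which belongs to $\cR$ by Lemma~\ref{lem:reg}.

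Assume that (ii) holds on an open ball $O\subset\cD$ about $z$. Consider the map that sends a state of $O$ to its optimal position at time $1$. It is continuous by Lemma~\ref{lem:basic}(b,c), and it is injective by Lemma~\ref{lem:reg} and \eqref{eq:back}. By invariance of domain its image is open. The image therefore contains $x(1-s)$ for small $s$, which gives \eqref{eq:extend}.

Assume that (iii) holds on the closure $\bar O\subset\cD$ of an open ball about $z$. For large $j$, the time-one map $\Theta_j$ of the closed loop under $\kappa_j$ is defined, continuous and injective on $\bar O$. In particular, $\Theta_j(O)$ is open. By Lemma~\ref{lem:basic}(c), we may pass to a subsequence along which the closed-loop trajectories from $z$ converge to an optimal trajectory $x(\cdot)$. We have $x(1)\in\cR$ and $E_1(x(1))=z$. Choose an open ball $O'$ about $x(1)$ with $\bar O'\subset\cR$ and $E_1(\bar O')\subset O$.

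For large $j$, the set $\Theta_j(\partial O)$ misses $O'$. Otherwise, Lemma~\ref{lem:basic}(c) would produce an optimal trajectory that starts on $\partial O$ and lies in $\bar O'$ at time $1$, contradicting \eqref{eq:back}. Thus
\[
O'\cap\Theta_j(O)=O'\cap\Theta_j(\bar O)
\]
is both open and closed in $O'$. It contains $\Theta_j(z)$ for large $j$, so it equals $O'$.

Fix $s\in(0,1)$ with $x(1-s)\in O'$. For large $j$ there is then a state $z_j\in O$ with $\Theta_j(z_j)=x(1-s)$. Applying Lemma~\ref{lem:basic}(c) to a convergent subsequence of the $z_j$ gives an optimal trajectory that satisfies \eqref{eq:extend}.
\end{proof}

Consequently, suppose that some sequence of locally Lipschitz feedbacks, designed with full knowledge of the plant, approaches $V$ uniformly on a neighborhood of a set $\cK+\BB_r\subset\cD$ of the form described in Section~2. Then that set lies in $\cR$, and Algorithm~\ref{alg:main} with exact records approaches $V$ on it at an exponential rate.

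\section{Results for Two Plants}\label{sec:ex}

\subsection{Case 1: A scalar plant}

For $n=1$ we always have $\cR=\cD$. Indeed, $\cD$ is open, so each of its nonzero points lies on the optimal trajectory from a slightly more distant point of $\cD$. Theorem~\ref{thm:main} therefore covers every compact subset of $\cD$, whatever the radius of convergence that limits the finite sections in \cite{elias}.

Consider $\dot x=x^2+u$ with $Q_1=R=1$. Here $\cR=\RR$, and solving $H(x,V')=0$ gives
\[
u^*(x)=-x^2-x\sqrt{1+x^2},\qquad F^*(x)=-x\sqrt{1+x^2}.
\]

\emph{Deleting monomials fails.} If $u^*$ is replaced by its Maclaurin polynomial of degree $2d+1$, with $d\ge1$, the closed loop is $\dot x=-x\,s_d(x^2)$. Here $s_d$ is the Maclaurin polynomial of degree $d$ of $\sqrt{1+y}$. For fixed $y>1$,
\[
s_d(y)\sim\binom{1/2}{d}\frac{y^{d+1}}{1+y}\qquad(d\to\infty),
\]
and the right side is negative for even $d$. So, for every $a>1$ and all large even $d$, the closed loop has an equilibrium in $(0,a)$, and the state $a$ is not driven to the origin. In contrast, Algorithm~\ref{alg:main} stabilizes any given interval $[-a,a]$ for all large $N$.

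\emph{The rate is not superexponential.} Let $\kappa_d$ be polynomial feedbacks of degree $O(d)$, and suppose that $\gamma_d=J(1;\kappa_d)-V(1)$ satisfies $\gamma_d^{1/d}\to0$. Then $F_d=x^2+\kappa_d$ is negative on $(0,1]$ for large $d$, and \eqref{eq:square} gives
\[
\gamma_d=\int_0^1\frac{(F_d-F^*)^2}{|F_d|}\,dx .
\]
Put $a_d=\|F_d-F^*\|_{L^1(0,1)}$. The Cauchy--Schwarz inequality gives $a_d^2\le\gamma_d(a_d+\|F^*\|_{L^1(0,1)})$, so $a_d^{1/d}\to0$. On a fixed complex disc, a polynomial of degree $O(d)$ is bounded by $C^d$ times its $L^1(0,1)$ norm. Hence $\sum_d(F_{d+1}-F_d)$ converges on every disc, and $F^*$ extends to an entire function. This is impossible because of the branch points $\pm\mathrm i$.

\subsection{Case 2: A stable planar plant}

Consider
\[
\dot x_1=-x_1+u,\qquad \dot x_2=-(1+x_1^2)x_2,
\]
with $Q_1=\mu I$, $\mu>0$, and $R=1$. The uncontrolled plant is globally exponentially stable, and $\cD=\RR^2$. From $(0,a)$, the zero input costs $\mu a^2/2$. The input that equals $1$ on $[0,1]$ and vanishes afterwards increases the damping of $x_2$. It costs $C_0+\mu\gamma a^2$, where $C_0$ and $\gamma<1/2$ do not depend on $a$.

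For large $|a|$, an optimal input $u$ is therefore nonzero. By symmetry, $-u$ is also optimal, and it produces a different trajectory. Theorem~\ref{thm:max} shows that $(0,a)\notin\cR$, and that no sequence of Carleman controllers approaches $V$ uniformly near this state. Thus the hypothesis $\cS\subset\cR$ cannot be dropped, even for a polynomial plant with a Hurwitz Jacobian and an arbitrarily large state weight.

\section{Conclusions and Future Work}

For analytic plants with a stabilizable linearization and positive definite weights, least-squares Carleman policy iteration can be continued from the origin over any operating region in the regular set, provided that the plant can be restarted. For large orders, each policy is stabilizing where it is used, and with exact records the final excess cost is exponentially small. The regular set has full measure in $\cD$ and is the largest open subset of $\cD$ on which a locally uniform guarantee is possible.

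We have not optimized the powers of $N$, and the constants may grow as the region approaches the boundary of $\cR$. Open problems include detecting that boundary from data, replacing restarts by a single exploratory trajectory, and obtaining a nonlocal guarantee for structured or sparse gains.

\end{document}
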